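# Remote Sampling of Typical Entangled States With and Without Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ parties is given a measurement on one $d$-dimensional share of a publicly known pure state, and together they must reproduce the quantum distribution of outcomes by classical communication. In the remote sampling model of Brassard, Devroye and Gravel, each party talks privately with a leader. We ask whether it helps to let the parties overhear one another, and we answer the question for Haar-random states with $d$ fixed and $m\to\infty$. With probability tending to one, the optimal expected cost of exact simulation is $\big(\frac{6d-5}{4}+o(1)\big)m\lg m$ bits with broadcast, but $(2d-2+o(1))\,m\lg m$ bits through a leader. For qubits, the constants are $7/4$ and $2$. The gap is caused by exactness: with an error that vanishes more slowly than every negative power of $m$, both constants become $d-1$. The lower bounds allow unlimited shared randomness. The protocols use none and handle arbitrary measurements, assuming exact real arithmetic.

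**Keywords:** communication complexity; classical simulation of entanglement; exact sampling; random states; broadcast.

## 1. Introduction

Let $\psi\in(\mathbb C^d)^{\otimes m}$ be a unit vector known to everyone, where $d\ge2$ is fixed. Each of $m$ *custodians* is given a POVM with finitely many outcomes on his share. Each must output an outcome, and the joint distribution must be the one predicted by quantum theory.

Brassard, Devroye and Gravel [1] accomplish this exactly with $O(m^2)$ expected bits when the numbers of outcomes are bounded. Their custodians send digits of their parameters to a *leader*, who runs a rejection algorithm. They observe that these custodians never use the state, and that the scheme gains nothing from letting them talk to each other. Is this an accident of the scheme? Could a custodian who knows $\psi$, and who overhears the others, get away with saying less?

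We compare two models. Both allow shared randomness, private coins and exact real arithmetic.

- In the *broadcast model*, every bit is heard by everyone and is counted once. The earlier bits and the shared randomness determine who speaks next.
- In the *leader model*, a leader without input has a private link to each custodian, and bits in both directions are counted. A custodian sees only his measurement, his coins, the shared randomness and the bits on his link. The last two determine the direction of the next bit on that link, so silence carries no information.

A leader protocol becomes a broadcast protocol if the leader's coins are made public. The *cost* of a protocol is its expected number of bits for the worst choice of measurements. Let $\mathrm{Bcast}_\varepsilon(\psi)$ and $\mathrm{Lead}_\varepsilon(\psi)$ be the infimum costs when total variation error $\varepsilon$ is allowed for each choice of measurements.

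**Theorem 1.** *Fix $d\ge2$ and let $\psi$ be Haar-random. As $m\to\infty$, the following limits hold in probability.*

1. $\mathrm{Bcast}_0(\psi)/(m\lg m)\to(6d-5)/4$.
2. $\mathrm{Lead}_0(\psi)/(m\lg m)\to 2d-2$.
3. *If $\varepsilon=\varepsilon(m)\to0$ and $\lg(1/\varepsilon)=o(\lg m)$, then both $\mathrm{Bcast}_\varepsilon(\psi)/(m\lg m)$ and $\mathrm{Lead}_\varepsilon(\psi)/(m\lg m)$ tend to $d-1$.*

*The lower bounds already hold for projective measurements. The upper bounds need no shared randomness.*

The constants can be understood as follows. An outcome is a ray with $2d-2$ real coordinates, and approximate sampling needs each of them to accuracy $m^{-1/2}$. An exact protocol must also rule out that the amplitude of the joint outcome is zero. For a random state, accuracy $m^{-3/4}$ controls the second-order variation of that amplitude. The first-order variation then matters in only one real direction per custodian, where accuracy $1/m$ is needed. This gives $\frac34(2d-3)+1$. The special direction depends on the other custodians' outcomes. A custodian who overhears them can compute it, whereas telling him privately costs as much as it saves.

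For the GHZ state, Ref. [2] gives an $O(m^2)$ protocol and Ref. [3] gives a lower bound of $m\lg m-2m$. For two parties, finite expected communication suffices in every dimension [4], even one-way [6], but bounded communication does not [5]. Renner [7] proves a bound of about $(2d-2)\lg m$ on the longest message in a different problem, in which a central node measures $m$ systems jointly. We know of no published determination of the cost for random states in either of our models.

Section 2 gives the protocols, which combine rejection from approximations [1] with the classical squeeze principle [9]. Sections 3 to 5 prove the lower bounds. They start from two familiar ideas: information bounds communication [12], and the inputs consistent with a transcript must avoid impossible outcomes [10,11].

## 2. Remote Sampling with Overheard Messages

Write $D=2d-2$. The letters $c$ and $C$ denote positive constants independent of $m$, and $m$ is assumed large. Define
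$$F(x_1,\dots,x_m)=d^{m/2}\langle\psi|x_1\otimes\cdots\otimes x_m\rangle,\qquad M=\max_{|x_i|=1}|F(x)|.$$
A small value of $M$ means a large geometric measure of entanglement.

**Definition 1.** The *chart* centred at unit vectors $u=(u_1,\dots,u_m)$ represents a ray near $u_i$ by $u_i+z_i$ with $z_i\perp u_i$. We put $\|z\|^2=\sum_i|z_i|^2$. The derivative with respect to $z_i$ is $\partial_i$, and $\nabla=(\partial_i)_i$.

**Fact 1.** For $\|z\|\le1$, the first and second derivatives of $z\mapsto F(u+z)$ have operator norm at most $CM$. This follows from Cauchy's estimates, since the function is holomorphic and bounded by $Me^{\|z\|^2/2}$.

**Fact 2.** If the $z_i$ are independent and $|z_i|\le s\le m^{-1/2}$, then $F(u+z)$ has mean $F(u+\mathbf Ez)$ and variance at most $Cs^2M^2$. Indeed, $F$ is affine in each $z_i$, and the Efron–Stein inequality bounds the variance by $2s^2\,\mathbf E\|\nabla F\|^2$.

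**Fact 3.** If all the vectors have norm at most $1+1/m$, then $|F(x)-F(x')|\le3M\sum_i|x_i-x_i'|$. To see this, change one argument at a time.

**Fact 4.** For Haar-random $\psi$, we have $M\le C\sqrt{m\ln m}$ with probability $1-o(1)$. This is the net argument of Ref. [8]. By Fact 3, $M$ is at most twice the maximum over a product of $1/(6m)$-nets. That product has $m^{O(m)}$ points, and $F$ has Gaussian tails at each.

### The proposal

We may refine each POVM into elements $w_xP_x$, where $P_x$ projects on a unit vector $v_x$ and $\sum_xw_x=d$. A joint outcome $x$ with vectors $v=(v_1,\dots,v_m)$ then has probability
$$p_x=b_x|F(v)|^2,\qquad\text{where } b_x=\prod_i\frac{w_{x_i}}d\ \text{ and }\ \sum_xb_x=1.$$

Consider one custodian. Let $y$ be $v_x$ divided by a coordinate of largest modulus, so that $y$ is described by an index and $D$ numbers in $[-1,1]$. Round these numbers independently and without bias to neighbouring multiples of a parameter $h$, obtaining $\hat y$. The matrix $Y_x=\mathbf E\,|\hat y\rangle\langle\hat y|/|y|^2$ satisfies $P_x\le Y_x\le P_x+h^2I$. Hence the operators
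$$\frac{w_x\,\mathbf P\{\hat y\mid x\}}{(1+dh^2)\,|y|^2}\;|\hat y\rangle\langle\hat y|$$
sum to at most $I$. Complete them to a POVM with an outcome called *abort*.

These POVMs can be simulated in turn. From $\hat y_1,\dots,\hat y_{i-1}$, the leader computes the conditional state of share $i$ and draws a pure state from its spectral decomposition. By Theorem 3 of Ref. [4], if one party knows a pure state of fixed dimension and another knows a POVM, the second can sample the outcome exactly with $O(1)$ expected bits and no shared randomness. Custodian $i$ obtains $(x_i,\hat y_i)$ in this way and announces $\hat y_i$, using $D\lg(1/h)+O(1)$ bits.

The probability of obtaining $x$ without an abort is
$$\frac{b_xQ_x}{(1+dh^2)^m},\qquad\text{where } Q_x=d^m\langle\psi|\textstyle\bigotimes_iY_{x_i}|\psi\rangle.\tag{1}$$
If $dmh^2\le1$, then
$$|F(v)|^2\le Q_x\le(1+h^2)^m\big(|F(v)|^2+Ch^2M^2\big).\tag{2}$$
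For the upper bound, take $z_i\perp v_i$ uniform of length $h\sqrt{d-1}$. Then $Y_{x_i}\le(1+h^2)\,\mathbf E|v_i+z_i\rangle\langle v_i+z_i|$, and Fact 2 applies.

### The acceptance test

Suppose that $\max(M,\sqrt m)\le K\le m$. Set
$$\gamma=\frac1{\lg m},\qquad h=\frac{\gamma^3}K,\qquad r=\frac{\gamma^3}{\sqrt{mK}},\qquad\delta=\frac{\gamma^3}{K\sqrt m}.$$

**Algorithm 1** (broadcast model, repeated until acceptance).

1. Draw a proposal $x$ as above. Start again on an abort.
2. Each custodian refines $\hat y_i$ to an approximation of $y_i$ with accuracy $r$. Let $u_i$ be its normalization, and let $z_i$ be the chart coordinate of $v_i$, so that $|z_i|\le Cr$.
3. For each real coordinate of $z_i$, he announces an unbiased estimate with values $\pm Cr$. From these estimates $\hat z$, everyone computes $\hat F=F(u)+\nabla F(u)\hat z$ and a phase $\omega$ with $\omega\hat F=|\hat F|$.
4. He announces $\operatorname{Re}(\omega\,\partial_iF(u)z_i)$ to within $\delta|\partial_iF(u)|$. Let $e$ be $\operatorname{Re}(\omega F(u))$ plus the sum of these announcements.
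5. The leader draws $U$ uniformly in $[0,1]$. If $e\ge\gamma$ and $U\le1-\gamma^2$, accept.
6. Otherwise, for $k=\lceil4\lg m\rceil,\lceil4\lg m\rceil+1,\dots$, the custodians supply $k$-bit truncations of the entries of $P_{x_i}$ and $Y_{x_i}$, until the sign of $|F(v)|^2-UQ_x$ is known. Accept if it is positive.

In the leader model, we use accuracy $\delta$ in line 2, omit lines 3 and 4, and take $e=|F(u)|$.

**Theorem 2.** *For every $\psi$ and every $K$ with $\max(M,\sqrt m)\le K\le m$,*
$$\mathrm{Bcast}_0(\psi)\le(d-1)\,m\lg m+(d-\tfrac12)\,m\lg K+O(m\lg\lg m),$$
$$\mathrm{Lead}_0(\psi)\le(d-1)\,m\lg m+(2d-2)\,m\lg K+O(m\lg\lg m).$$
*For every $\psi$ and $0<\varepsilon<1$, we also have $\mathrm{Lead}_\varepsilon(\psi)\le(d-1)\,m\lg(m/\varepsilon)+O(m)$.*

*Proof.* By Fact 1 and Cauchy–Schwarz, we always have
$$|e-\operatorname{Re}\omega F(u+z)|\le CM(\delta\sqrt m+mr^2)=O(\gamma^3).$$
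Moreover, $|F(u+z)|=(1+O(\gamma^6))|F(v)|$. Thus $e\ge\gamma$ implies $|F(v)|\ge\gamma/2$, and Eq. (2) then gives $|F(v)|^2/Q_x\ge1-O(\gamma^4)$. So line 5 accepts only when line 6 would.

By Eq. (1), a round therefore accepts $x$ with probability $p_x/(1+dh^2)^m$. The output is exact, and the expected number of rounds is $1+O(\gamma^6)$.

Line 6 is reached only if $U>1-\gamma^2$, or $|\hat F-F(u+z)|>\gamma^2$, or $|F(v)|\le2\gamma$. The second event has probability $O(\gamma^2)$ by Chebyshev's inequality, since the bias and variance of $\hat F$ are $O(\gamma^6)$. The third has probability $O(\gamma^2)$ by Eqs. (1) and (2).

For Hermitian $Y_i$, spectral decomposition gives $d^m|\langle\psi|\bigotimes Y_i|\psi\rangle|\le M^2\prod\|Y_i\|_1$. Hence $k$-bit truncations determine $|F(v)|^2$ and $Q_x$ to within $Cm^32^{-k}$. Given $x$, the test remains undecided with probability at most $Cm^32^{-k}/Q_x$. By Eq. (1), this averages to at most $Cm^32^{-k}$. Line 6 therefore terminates almost surely and costs $o(m)$ expected bits.

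The other lines cost $D\lg(1/r)+\lg(r/\delta)+O(1)$ bits per custodian, and Wald's identity gives the first bound. In the leader variant, $|F(u+z)-F(u)|=O(\gamma^3)$, so the same analysis applies with $D\lg(1/\delta)+O(1)$ bits per custodian.

For the last claim, run only the proposal, with $h^2=\varepsilon/(dm)$, and answer arbitrarily on an abort. Each $x$ is then output with probability at least $e^{-\varepsilon}p_x$. ∎

Fact 4 allows $K=C\sqrt{m\ln m}$, which proves all the upper bounds in Theorem 1.

## 3. What Every Transcript Must Reveal

We generate $\psi$ by normalizing a standard complex Gaussian vector. From now on, $F$ is the unnormalized form, whose $d^m$ coefficients are independent standard complex Gaussians. "With high probability" refers to these coefficients.

Rays carry the distance $(1-|\langle v|v'\rangle|^2)^{1/2}$ and the Haar probability measure $\lambda$. A ball of radius $t$ has measure $t^D$. We also write $\lambda$ for products of this measure, and $\mathrm{KL}$ for relative entropy with respect to Haar measure. With high probability, $Z=\int|F|^2d\lambda=1+o(1)$ and Fact 4 holds.

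Give the custodians independent Haar-random bases $B_i$, and let $V_i$ be the basis vector that custodian $i$ outputs. For an exact protocol, $V=(V_1,\dots,V_m)$ has density $|F|^2/Z$. With error $\varepsilon$, its law is within $\varepsilon$ of that one.

Let $R$ be the shared randomness, including the leader's coins. Let $\Pi$ be the transcript, and let $\mu$ be the law of $V$ given $(R,\Pi)$.

**Lemma 1.** *The measure $\mu$ is a product $\bigotimes\mu_i$, and $\mathbf E\sum_i\mathrm{KL}(\mu_i)\le\mathbf E|\Pi|+m\lg d$. Given $R$ alone, the law of $V$ is at most $d^m\lambda$.*

*Proof.* The event that a given transcript occurs is a product of conditions on the individual custodians' inputs and coins. This proves independence. Next,
$$\sum_iI(B_i;R,\Pi)\le I(B;\Pi\mid R)\le\mathbf E|\Pi|.$$
Appending the output index, with uniform reference measure, adds at most $\lg d$ to each relative entropy. Passing to $V_i$ cannot increase it. Finally, $V$ is one of $d^m$ tuples, each of which has law $\lambda$ given $R$. ∎

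Fix a small $\eta>0$. Call $\mu_i$ *narrow* if it puts mass at least $1-m^{-2\eta}$ in a ball of radius $m^{-1/2+2\eta}$.

**Lemma 2.** *Let $\varepsilon(m)\to0$, possibly with $\varepsilon=0$. With high probability, for every protocol of error $\varepsilon$, there is probability $1-o(1)$ that all but $m^{1-\eta}$ of the $\mu_i$ are narrow.*

*Proof.* Put $t=\max(\varepsilon^{1/4},1/m)$. Call a cube $\prod_i\{v_i,v_i'\}$ *wide* if $\sum_i\operatorname{dist}(v_i,v_i')^2\ge m^\eta/2$. The average of the projectors on its vertices has norm
$$\prod_i\frac{1+|\langle v_i|v_i'\rangle|}2\le e^{-m^\eta/8}.$$
So the average of $(1-|F|/t)_+$ over the vertices is a Lipschitz function of the Gaussian coefficients, with constant $t^{-1}e^{-m^\eta/16}$. Its mean is at least $t^2/4$. Apply Gaussian concentration on an $m^{-6}$-net of wide cubes, which has size $m^{O(m)}$, and then Fact 3. With high probability, the average is at least $t^2/8$ on every wide cube.

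Let $v,v'$ be independent samples of $\mu$. If $\sum_i\mathbf E\operatorname{dist}(v_i,v_i')^2\ge m^\eta$, their cube is wide with probability at least $1/2$. A uniform vertex of that cube has law $\mu$, so $\mu\{|F|\le t\}\ge t^2/16$. On the other hand, with high probability,
$$\mathbf E\,\mu\{|F|\le t\}\le\varepsilon+t^2\lambda\{|F|\le t\}/Z=o(t^2),$$
because $\lambda\{|F|\le t\}$ has Gaussian expectation at most $t^2$. The sum is therefore below $m^\eta$ with probability $1-o(1)$. Two applications of Markov's inequality finish the proof. ∎

A narrow measure has $\mathrm{KL}(\mu_i)\ge(1-o(1))D(\frac12-2\eta)\lg m$. Since $\eta$ is arbitrary, Lemmas 1 and 2 complete part 3 of Theorem 1.

## 4. Transcripts That Avoid Impossible Outcomes

For an exact protocol, $\mathbf E\,\mu\{|F|\le t\}=o(t^2)$ as $t\to0$ with $m$ fixed. By Fatou's lemma, almost surely
$$\liminf_{t\to0}\,t^{-2}\mu\{|F|\le t\}=0.\tag{3}$$
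This section shows that Eq. (3) constrains the shape of the $\mu_i$. Their supports may be highly disconnected, so continuity alone does not produce a zero of $F$.

Let $\kappa$ be either $(6d-5)/4=1+\frac34(D-1)$ or $D$. Fix a small $\theta>0$, put
$$\beta=\frac\theta{16D},\qquad\Lambda=m^{\kappa-\theta/8},$$
and take $\eta$ sufficiently small in terms of $\theta$ and $d$. Constants may now depend on $\theta$ and $\eta$.

**Definition 2.** Let $s=m^{-1/2-k\eta}$ for an integer $k\ge1$. A set $A$ of diameter at most $s$ is an *$s$-piece* of $\mu_i$ if $\mu_i(\cdot\mid A)$ has density at most $\min(\Lambda,2/\lambda(A))$ and gives mass at most $1/2$ to every set of diameter $sm^{-\eta}$.

Necessarily $\Lambda s^D\ge1$. Hence $s\ge m^{-1+2\beta}$, and only boundedly many scales $s$ occur.

**Lemma 3.** *If $\mu_i$ is narrow and $\mathrm{KL}(\mu_i)\le(\kappa-\theta/2)\lg m$, then it has a family of at most $m^{4D\eta}$ disjoint pieces of total mass at least $c$.*

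*Proof.* Let $f$ be its density. The negative part of $\int f\lg f$ is bounded. By Markov's inequality, the part of the ball where $1/m\le f\le m^{\kappa-\theta/4}$ therefore has mass at least $2c$.

Take any subset of this part with mass at least $c$. Split it into $O(m^{3D\eta}\ln m)$ sets of diameter at most $s=m^{-1/2-\eta}$ on which $f$ varies by at most a factor of $2$, and keep the heaviest. While a subset of diameter $sm^{-\eta}$ holds more than half of the current mass, pass to that subset and reduce $s$ accordingly. The density bound stops this process after boundedly many steps. The result is a piece of mass at least $m^{-4D\eta}$. Remove it and repeat. ∎

For a set $G$ of six custodians, let $T=T_G$ be the function of the other custodians' vectors whose value is the remaining multilinear form on $G$. Its values lie in $\mathbb C^{d^6}$, and Facts 1 to 3 apply to each coordinate. In a chart, a form on $G$ is a polynomial in the six variables $z_i$, affine in each.

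We first find a target form near which zeros are unavoidable. We then steer $T$ to that target.

**Lemma 4.** *Let the six variables be drawn independently from pieces, in a chart centred in their supports. There is a form $T^*$ of norm at most $C$ such that, for every form $S$ with $\|S-T^*\|\le m^{-22d}$, the random variable $S(z)$ has a continuous density that is positive at $0$.*

*Proof.* Group the variables three by three into $y,y'\in\mathbb C^q$, where $q=3(d-1)\ge3$. Both lie in the unit ball and have densities at most $m^{6d}$. If $S$ is within a small constant of $y\cdot y'-\zeta_0$ for some $\zeta_0\in\mathbb C$, then
$$\big|\mathbf E\,e^{i\operatorname{Re}(\bar\zeta S)}\big|\le Cm^{6d}|\zeta|^{-q}.\tag{4}$$

This is Hörmander's oscillatory integral estimate [13]. We recall the argument to show that the constant is uniform. For a fixed smooth cutoff $\chi$, consider the kernel
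$$\int\chi(y')^2\,e^{i\operatorname{Re}\bar\zeta\,(S(y,y')-S(\tilde y,y'))}\,dy'.$$
The bilinear part of the phase has constant gradient of length $|\zeta||y-\tilde y|$. All derivatives of the remainder are at most a small multiple of that length. Integration by parts bounds the kernel by $C(1+|\zeta||y-\tilde y|)^{-2q-1}$. Schur's test then bounds the $L^2$ norm of the oscillatory operator by $C|\zeta|^{-q}$, which gives Eq. (4).

In particular, $y\cdot y'$ has a continuous density supported in the unit disc. That density is at least $1/\pi$ at some point $\zeta_0$. Put $T^*=y\cdot y'-\zeta_0$. By Fourier inversion, split at $|\zeta|=m^{7d}$, the densities of $S$ and $T^*$ differ by at most $C(m^{21d}\|S-T^*\|+m^{-d})=o(1)$. ∎

Fix one of the scales $s$. Put $n=\lceil m/\ln m\rceil$, $N=\lceil\ln^3m\rceil$, and
$$\Gamma=m^{3/2-6\eta}s^2,\qquad\sigma_\ell=4s\,m^{-(\ell-1)\beta/2},\qquad\rho_1=\tfrac12sm^{-\eta},\qquad\rho_\ell=\frac{\sigma_\ell\,m^{-1+\beta}}s\quad(\ell\ge2).$$
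Choose a constant $L$ such that $m\sigma_L\le m^{-23d}$.

**Definition 3.** A *configuration* consists of a set $G$, a target $T^*$ of norm at most $m$, a chart, and two points $z_i,z_i'$ of norm at most $2s$ for each $i\notin G$. It also specifies the following disjoint groups outside $G$.

- Groups $I_1,\dots,I_N$ of size $\lceil m/\ln^5m\rceil$. In each, at least a quarter of the distances $|z_i-z_i'|$ are at least $\rho_1$.
- Groups $J_1,\dots,J_L$ of size $n$. In $J_\ell$, all distances are at most $\sigma_\ell$, and at least a quarter are at least $\rho_\ell$. The latter are called *long*.

A *vertex* places every $i\notin G$ at $z_i$ or $z_i'$. The $k$th *starting point* places $I_k$ at $z'$, all the $J_\ell$ at their midpoints, and everyone else at $z$.

**Lemma 5.** *With high probability, every configuration whose starting points all satisfy $\|T-T^*\|\le\Gamma$ has a vertex with $\|T-T^*\|\le m^{-23d}$.*

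*Proof.* By Fact 3, there is a fixed family of $m^{O(m)}$ configurations that approximates every configuration, with changes in $T-T^*$ of at most $\sigma_L$. It suffices to treat this family, with initial errors at most $2\Gamma$.

The $k$th *attempt* begins at the $k$th starting point and runs through $J_1,\dots,J_L$ in a fixed order. Let $E$ be the current value of $T-T^*$. Moving custodian $j$ from his midpoint to an endpoint changes $E$ by $\pm\Delta_j$. We choose the sign that makes $\operatorname{Re}\langle E,\pm\Delta_j\rangle\le0$. Put $\tau=m^{1/2-2\eta}s$ and $\alpha_\ell=m^{-\eta}\tau\rho_\ell$. A step in $J_\ell$ is *effective* if $|\operatorname{Re}\langle E,\Delta_j\rangle|\ge\alpha_\ell\|E\|$.

*Some attempt has many effective steps.* Let $X_k$ be the product vector on $\bigcup_lI_l$ used in attempt $k$. All the earlier $X_l$ share one factor on $I_k$. The factor of $X_k$ makes an angle at least $c\rho_1\sqrt{|I_k|}$ with it. Hence $X_k$ is at distance at least $\tau$ from their span.

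Everything computed before step $j$ of attempt $k$ depends only on the restriction of the Gaussian linear map $T$ to a deterministic subspace. This subspace is spanned by the product vectors of two kinds:

- those containing some $X_l$ with $l<k$;
- those containing $X_k$ and the midpoints of $j$ and of all later members of the $J_\ell$.

For a long step, the vector whose image is $\Delta_j$ is determined by the past and lies at distance at least $\tau\rho_\ell/4$ from this subspace. Conditionally on the past, $\Delta_j$ thus contains a fresh isotropic Gaussian of at least that scale. The step is ineffective with conditional probability at most $Cm^{-\eta}$.

It follows that, whatever happened earlier, an attempt has fewer than $n/8$ effective steps in some $J_\ell$ with probability at most $L2^n(Cm^{-\eta})^{n/8}\le e^{-cm}$. All $N$ attempts fail in this way with probability at most $e^{-cm\ln^3m}$. By a union bound, every configuration in the family has an attempt with at least $n/8$ effective steps in each $J_\ell$.

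*The steps are small.* We claim that
$$\sum_{j\in J_\ell}\|\Delta_j\|^2\le(CM\sigma_\ell\ln m)^2\le W_\ell^2,\qquad\text{where } W_\ell=\tfrac12m^{1/2+\eta}\sigma_\ell.$$
Write $\partial_jT$ at the time of step $j$ as its value at the start of $J_\ell$, plus its increments over the dyadic blocks that make up the earlier steps. A block contributes only to indices $j$ in the next block of the same length. By Fact 1, these contributions have $\ell^2$ norm at most $CM$ times the displacement within the block. The squared displacements of the blocks of one length sum to at most $1$. Each of the $O(\ln m)$ lengths therefore contributes at most $CM$ in $\ell^2$ norm, as does the initial value. This proves the claim.

*The error decreases.* Suppose that $\|E\|\le n\alpha_\ell/8$ at the start of $J_\ell$. A step increases $\|E\|^2$ by at most $\|\Delta_j\|^2$. So if $\|E\|\le W_\ell$ at any moment, then $\|E\|\le2W_\ell$ at the end. If there were no such moment, the inequality $\sqrt{a^2+x}\le a+x/(2a)$ would bound the final norm by
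$$\frac{n\alpha_\ell}8-\frac{n\alpha_\ell}8+\frac{W_\ell}2,$$
which is a contradiction.

Now $n\alpha_\ell/8\ge m^{3/2-4\eta}s\rho_\ell$. For $\ell=1$, this exceeds $2\Gamma$. For $\ell\ge2$, it equals $m^{1/2+\beta-4\eta}\sigma_\ell$, which exceeds $2W_{\ell-1}$. By induction, the attempt ends at a vertex with error at most $2W_L$. Finally, $2W_L+\sigma_L\le m^{-23d}$. ∎

Call $v$ *bounded* if $\|T_G(v)\|\le\ln m$ for every $G$. For a unit vector $\xi\in\mathbb C^{d^6}$ and $j\notin G$, define a linear functional on $v_j^\perp$ by
$$a_j(z)=\langle\xi,\partial_jT_G(v)\,z\rangle.$$

**Lemma 6.** *With high probability, the following holds. Let $\mu$ be a product measure satisfying Eq. (3). Form $\nu$ by conditioning the custodians of a set $H$, with $|H|\ge cm$, on $s$-pieces, and by fixing the others at points of their supports. Suppose that bounded points have $\nu$-mass at least $1/2$.*

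*Then $s\le m^{-3/4+4\eta}$. Moreover, for each $v$ in the support of $\nu$, there are $G$ and $\xi$ such that all but $o(m)$ custodians $j\in H$ satisfy*
$$\mathbf E_\nu|\operatorname{Re}a_j(z_j-\bar z_j)|\le w,\qquad\text{where } w=m^{-1+12\eta}.\tag{5}$$
*Here the chart is centred at $v$, and $\bar z_j=\mathbf E_\nu z_j$.*

*Proof.* Choose $G$ and the groups $I_k,J_\ell$ inside $H$. They occupy $o(m)$ custodians. Let $J_0$ be the rest of $H$, and take $T^*$ from Lemma 4. Fact 2 and the mass of bounded points give $\|T(\bar z)\|\le3\ln m$.

We claim that no reweighting of the laws on $J_0$ can bring the vector of means to a point where $\|T-T^*\|\le\Gamma/2$. Suppose that one does, and draw a configuration as follows.

- On the $I_k$ and on $J_1$, draw $z_i,z_i'$ independently from $\nu_i$. By Definition 2, their distance is at least $\rho_1$ with probability at least $1/2$.
- On $J_\ell$ with $\ell\ge2$, partition the chart into cubes of diameter $\sigma_\ell$. Draw $z_j$ from $\nu_j$, and then $z_j'$ from $\nu_j$ conditioned on the same cube. Their distance is below $\rho_\ell$ with probability at most $C(s/\sigma_\ell)^D\Lambda\rho_\ell^D=o(1)$.
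- Elsewhere, draw $z_i=z_i'$ from the given law, reweighted on $J_0$.

With probability $1-o(1)$, Definition 3 is satisfied. Each starting point has independent coordinates with the prescribed means. By Fact 2, with probability $1-o(1)$, all $N$ starting values of $T$ lie within $m^{1/2+\eta}s\le\Gamma/2$ of its value at the means.

Lemma 5 now yields a point in the support of $\bigotimes_{i\notin G}\mu_i$ at which $\|T-T^*\|\le m^{-23d}$. Lemma 4 applies throughout a neighbourhood of that point, and this neighbourhood has positive measure. Normalizing the chart vectors only decreases $|F|$, so Fatou's lemma makes the left side of Eq. (3) positive. This contradiction proves the claim.

If $s>m^{-3/4+4\eta}$, then $\Gamma>m^{2\eta}$, and the claim fails without any reweighting. This proves the bound on $s$.

For $j\in J_0$, let $\mathcal Z_j$ be the set of vectors $\mathbf E[\phi(z_j)(z_j-\bar z_j)]$ with $\phi$ real and $|\phi|\le1/2$. It is compact, convex and symmetric. Reweighting by $1+\phi-\mathbf E\phi$ shifts the mean by the corresponding vector. For $g\in\prod_j\mathcal Z_j$, Fact 1 gives
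$$\|T(\bar z+g)-T(\bar z)-\nabla T(v)g\|\le CMms^2\le m^{9\eta}.$$

Suppose that the left sides of Eq. (5), summed over $J_0$, are at least $m^{11\eta}$ for every $\xi$. Comparing support functions, the image of $\prod_j\mathcal Z_j$ under $\nabla T(v)$ contains the ball of radius $m^{11\eta}/2$. By choosing preimages of a scaled real orthonormal basis, we get a real-linear right inverse $y\mapsto g(y)$ that sends the ball of radius $m^{10\eta}$ into $\prod_j\mathcal Z_j$. The map
$$y\mapsto y+T^*-T(\bar z+g(y))$$
sends that ball into itself. By Brouwer's theorem, $T(\bar z+g(y))=T^*$ for some $y$, contrary to the claim.

The sum is therefore below $m^{11\eta}$ for some $\xi$, and Markov's inequality gives Eq. (5). ∎

## 5. The Cost of Exactness in the Two Models

Equation (5) says that each piece is thin in a direction chosen by the other custodians. The next lemma shows that these directions can rarely be guessed, even with guesses tailored to $\psi$. In it, each $v_j$ ranges over unit vectors, and we attach independent uniform phases to rays.

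**Lemma 7.** *Fix $c_0>0$. With high probability, the following holds for all measurable families of sets $\mathcal K_j(v_j)$ of functionals on $v_j^\perp$. Suppose that, for each $j$, the $m^{-3}$-neighbourhood of $\mathcal K_j(v_j)$ has volume at most $m^{-\eta}$ on average over $v_j$. Then*
$$\lambda\{v:\ \text{for some }G\text{ and }\xi,\ a_j\in\mathcal K_j(v_j)\text{ for at least }c_0m\text{ indices }j\}\le d^{-2m}.$$

*Proof.* Partition the unit sphere into $m^{O(1)}$ cells of diameter at most $m^{-7}$. Within each cell, identify $v_j^\perp$ with its value at the centre by a unitary that is $O(m^{-7})$-close to the identity. Moving $v$ to the centres and $\xi$ to an $m^{-7}$-net changes $a_j$ by less than $m^{-4}$, by Fact 3. Also, $|a_j|\le m$.

Cover the functionals of norm at most $m$ by disjoint cubes of side $m^{-4}$. For a cell $Q$, let $\phi_j(Q,a)$ be the fraction of $v_j\in Q$ for which $\mathcal K_j(v_j)$ comes within $m^{-4}$ of the cube containing $a$. Round it up to a multiple of $m^{-2D}$, and set it to zero outside the cubes. Then
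$$0\le\phi_j\le1,\qquad\mathbf E_Q\int\phi_j(Q,a)\,da\le2m^{-\eta}.\tag{6}$$
For fixed $G$, a fixed net point $\xi$, and a fixed set $S$ of $\lceil c_0m\rceil$ indices, the measure in question is at most
$$X=\mathbf E_{Q_1,\dots,Q_m}\prod_{j\in S}\phi_j(Q_j,a_j),$$
where $a_j$ is evaluated at the centres. The number of choices of $(G,\xi,S,\phi)$ satisfying Eq. (6) is at most $e^k$ for some integer $k=m^{O(1)}$.

Fix one such choice, and expand $X^k$ using $k$ independent tuples of cells. Call a tuple *repeated* if its centres are within distance $m^{-1/4}$ of those of some earlier tuple in at least $m/2$ positions. Given the earlier tuples, this has probability at most $k2^m(Cm^{-D/4})^{m/2}\le m^{-cm}$. Bound the factors of the repeated tuples by $1$.

Within any one tuple, the coordinates of the $a_j$ are independent standard Gaussians. Between two unrepeated tuples, their correlations are at most $e^{-\sqrt m/8}$. The joint covariance over all unrepeated tuples is thus at least half the identity, so their joint density is bounded by a constant per functional. After taking the Gaussian expectation, each tuple contributes a factor of at most
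$$\mathbf 1\{\text{repeated}\}+\prod_{j\in S}C\int\phi_j(Q_j,a)\,da.$$
By Eq. (6), this factor has conditional mean at most $m^{-cm}$. Hence $\mathbf EX^k\le m^{-cmk}$.

By Markov's inequality and a union bound, with high probability $X\le m^{-cm/2}$ for all $e^k$ choices. Summing over the $2^mm^{O(1)}$ triples $(G,\xi,S)$ finishes the proof. ∎

*Proof of the lower bounds in parts 1 and 2 of Theorem 1.* Take $\kappa=(6d-5)/4$ in the broadcast model and $\kappa=D$ in the leader model. Suppose that an exact protocol costs at most $(\kappa-\theta)m\lg m$.

Call custodian $j$ *cheap* if $\mu_j$ satisfies the hypotheses of Lemma 3. In the leader model, require also that the string $\Pi_j$ on his link has length at most $(D-3\theta/4)\lg m$. We first show that, with probability at least $c$, there are at least $cm$ cheap custodians. In the broadcast model, this follows from Lemmas 1 and 2 by Markov's inequality.

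In the leader model, Markov's inequality gives $cm$ short links with probability at least $c$. Given $R$, let $f_t(B_j)$ be the probability that custodian $j$ produces his bits of a string $t$ when fed the leader's bits of $t$. Then $\mathbf P\{\Pi_j=t\mid R\}\le\mathbf Ef_t$. When $\Pi_j=t$, the measure $\mu_j$ depends only on $(R,t)$, and its density is at most $d/\mathbf Ef_t$. There are at most $2m^{D-3\theta/4}$ short strings. Those for which this density bound exceeds $m^{D-\theta/2}$ therefore have total probability $o(1)$. Together with Lemma 2, this gives the cheap custodians.

Next, the Gaussian expectation of $\int_{\text{unbounded}}|F|^2d\lambda$ tends to zero, by Cauchy–Schwarz and a union bound over $G$. So, with high probability, $V$ is bounded with probability $1-o(1)$. We can thus fix $R$ so that, with conditional probability at least $c$, the measure $\mu$ satisfies Eq. (3), has $cm$ cheap custodians, and gives mass $1-o(1)$ to bounded points.

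For such a $\mu$, choose the pieces of each cheap custodian by Lemma 3, as a function of $\mu_j$ alone. Draw $V$ from $\mu$ and reveal which piece, if any, contains each $V_j$. By independence, with probability $1-o(1)$, a set $H$ of at least $cm$ custodians fall in pieces of one scale $s$. Reveal also $V_j$ for $j\notin H$. With probability $1-o(1)$, the resulting conditional law $\nu$ satisfies the hypotheses of Lemma 6.

Apply that lemma at $v=V$. Given $R$, with probability at least $c$, we obtain $G$ and $\xi$ such that $c_0m$ cheap custodians lie in pieces satisfying Eq. (5), with $s\le m^{-3/4+4\eta}$. We now show that this event is of the kind bounded in Lemma 7. By Lemma 1, its probability given $R$ is then at most $d^{-m}$, which is a contradiction.

*Broadcast model.* A slab of width $t$ has mass at most $C\Lambda ts^{D-1}$ in an $s$-piece. Hence the left side of Eq. (5) is at least $c|a_j|/(\Lambda s^{D-1})$. Since $\kappa=1+\frac34(D-1)$, this forces
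$$|a_j|\le Cw\Lambda s^{D-1}\le Cm^{-\theta/8+(4D+8)\eta}\le m^{-\eta}.$$
Lemma 7 applies with $\mathcal K_j$ equal to the ball of radius $m^{-\eta}$.

*Leader model.* With $R$ fixed, all the pieces that a cheap custodian $j$ can have belong to one list, of length at most $2m^{D-3\theta/4+4D\eta}$. Let $\mathcal K_j(v_j)$ consist of the functionals that satisfy Eq. (5) for some listed piece containing $v_j$.

For one piece $A$, consider the symmetric convex body $\mathcal B=\{a:\mathbf E|\operatorname{Re}a(z-\bar z)|\le1\}$. It contains $D$ functionals whose real determinant is at least $c\operatorname{vol}\mathcal B$. With probability at least $1/2$, all of them satisfy $|\operatorname{Re}a(z-\bar z)|\le2D$. This confines $z$ to a region of volume at most $C/\operatorname{vol}\mathcal B$. The density of $z$ is at most $C/\lambda(A)$, so $\operatorname{vol}\mathcal B\le C/\lambda(A)$.

The $m^{-3}$-neighbourhood of $w\mathcal B$ lies in $2w\mathcal B$, and $v_j$ belongs to $A$ with probability $\lambda(A)$. Each listed piece therefore contributes at most $Cw^D$ to the average volume in Lemma 7. The total is at most $Cm^{-3\theta/4+16D\eta}\le m^{-\eta}$, so that lemma applies again.

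Since $\theta$ is arbitrary, both lower bounds follow. ∎

## 6. Conclusion, Discussion and Open Problems

For all but a vanishing fraction of pure states of fixed local dimension, overhearing lowers the cost of exact simulation by the asymptotic factor $(6d-5)/(8d-8)$. This factor is $7/8$ for qubits and approaches $3/4$ as $d$ grows. Through a leader, custodians who ignore the state already achieve the optimal leading term. With broadcast, each of them uses the state to find the one real parameter that deserves additional digits.

Several questions remain. We have not determined the constant when every pair of custodians has a private link; Theorem 1 places it between our two exact constants. Our lower bounds concern random states, and we have no explicit family that exhibits the gap. We also do not know how small the error must be for the gap to appear. Finally, we have assumed exact arithmetic and continuous random variables, and have not counted the random bits that Algorithm 1 would need in the random bit model of Ref. [1].

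## References

1. Brassard, G.; Devroye, L.; Gravel, C. Remote sampling with applications to general entanglement simulation. *Entropy* **2019**, *21*, 92.
2. Brassard, G.; Devroye, L.; Gravel, C. Exact classical simulation of the GHZ distribution. arXiv:1303.5942.
3. Broadbent, A.; Chouha, P.R.; Tapp, A. The GHZ state in secret sharing and entanglement simulation. arXiv:0810.0259.
4. Massar, S.; Bacon, D.; Cerf, N.; Cleve, R. Classical simulation of quantum entanglement without local hidden variables. arXiv:quant-ph/0009088.
5. de Gois, C.; Santos, T.S.R.; Vieira, C. Quantum communication and Bell nonlocality require infinite classical communication to simulate. arXiv:2609.04182.
6. Castellano, R.; Sekatski, P.; Brunner, N. The cost of classically simulating quantum communication is as high as it could be. arXiv:2610.19060.
7. Renner, M.J. A lower bound on the classical simulation cost of star-network correlations. arXiv:2608.03986.
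8. Gross, D.; Flammia, S.T.; Eisert, J. Most quantum states are too entangled to be useful as computational resources. *Phys. Rev. Lett.* **2009**, *102*, 190501.
9. Devroye, L. *Non-Uniform Random Variate Generation*; Springer, 1986.
10. Brassard, G.; Cleve, R.; Tapp, A. Cost of exactly simulating quantum entanglement with classical communication. *Phys. Rev. Lett.* **1999**, *83*, 1874.
11. Buhrman, H.; Høyer, P.; Massar, S.; Röhrig, H. Combinatorics and quantum nonlocality. *Phys. Rev. Lett.* **2003**, *91*, 047903.
12. Bar-Yossef, Z.; Jayram, T.S.; Kumar, R.; Sivakumar, D. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* **2004**, *68*, 702–732.
13. Hörmander, L. Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* **1973**, *11*, 1–11.
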